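# EXACT ATTENTION SAMPLING BEYOND FINITE MERGE-RANK

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A softmax block needs one value vector, whether the goal is to average its values or to sample one of them. Do the two costs still agree for other attention shapes? We show that sampling can be far cheaper. For every continuous positive generator, a single trace quantity C gives a lower bound on the expected state, even with nonlinear decoding, and an associative Gumbel-max sampler retains at most 4C² tokens in expectation at any context length. Among monotone nonoscillating generators, bounded state is possible exactly for those comparable to an exponential times a nondecreasing doubling function. The degree-p polynomial ray, which needs p + 1 vectors for averaging, needs Θ(√p) tokens for sampling. Two tokens suffice precisely for real exponents 0 ≤ p ≤ 2, although noninteger exponents admit no finite averaging state. A budget of r sampled tokens therefore supports growth of degree Θ(r²), and no more.

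## 1 INTRODUCTION

Softmax has two exact blockwise algorithms. Online normalization computes the weighted average from one running vector. The Gumbel-max rule draws a token from one running winner, a property used by fused sampling kernels (Ruiz et al., 2026). The sampled value is the output of hard attention and an unbiased estimate of soft attention. Which attention shapes can be sampled from a bounded summary?

Anonymous (2026) extends the first algorithm to weights proportional to h(sᵢ − maxⱼ sⱼ). For real-rate exponential polynomials, the required number of value vectors, called the merge-rank, is the dimension of the translation span of h. Sampling faces the same obstacle as averaging: a later maximum changes the relative weights of earlier tokens. Coordinated sampling overcomes it with O(log n) tokens for every monotone generator on n scores (Cohen, 2015). That bound does not say when the dependence on n can be removed.

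We answer this in two steps. First, we replace the rank of the continuation matrix by a normalized trace. The trace is finite exactly when some sampler has bounded state, and then the ordinary Gumbel-max winners already form such a sampler. Second, we determine what a finite trace means for the generator. It forces a finite exponential rate and a remaining factor that grows at most polynomially and does not tend to zero. For nonoscillating generators this yields a complete classification.

We then evaluate the cost of concrete shapes. Polynomial rays obey a square-root law, and the three-state quadratic map of Anonymous (2026) can be sampled with two tokens. Independent softmax components admit no saving in the worst case.

## 2 PROBLEM SETUP

Let h be continuous and positive on (−∞, 0], and write f(x) = h(−x). Given scores sᵢ with maximum m and values vᵢ ∈ ℝᴰ, set

$$x_i=m-s_i,\qquad w_i(s)=\frac{f(x_i)}{\sum_j f(x_j)}.\tag{1}$$

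We call h *legal* if it is also nondecreasing. The notation f ≍ g means that f/g lies between two positive constants on [0, ∞).

**Randomized value-linear summaries.** A scheme draws a seed independently of its input. Each block stores a score-only state and r linear combinations of its values. The score-only state, the coefficients and r may depend on the seed and on the block's scores, labels and merge tree, but not on values. A merge sees the two summaries and the seed.

The decoder may be nonlinear. For every value assignment it must return v_I, where the index I is independent of the values and satisfies Pr(I = i) = wᵢ(s) for every list and merge tree. The *sample-rank* κ(h) is the infimum, over schemes, of the supremum of 𝔼r over lists and trees.

Like merge-rank, this quantity counts value vectors. Our lower bounds allow unlimited score-only state. Every construction except that of Theorem 4 stores O(1) scalars per retained token.

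**Continuation trace.** Define

$$C(h)=\sup\ \sum_{\ell=1}^k\frac{\mu_\ell f(x_\ell+b_\ell)}{\sum_{j=1}^k\mu_j f(x_j+b_\ell)}\ \in[1,\infty],\tag{2}$$

over all k, all xⱼ, bⱼ ≥ 0 and all μⱼ > 0. The sum is the trace of the matrix [f(xⱼ + b_ℓ)] after weighting its columns and normalizing its rows. A stochastic matrix has trace at most its rank, so C is at most the merge-rank by Lemma 2 of Anonymous (2026), whose proof applies to any positive generator.

Riemann sums give a continuous form. For continuous x, b ≥ 0 and μ > 0 on a compact interval J,

$$C\ge\int_J\frac{\mu(\eta)f(x(\eta)+b(\eta))}{\int_J\mu(\xi)f(x(\xi)+b(\eta))\,d\xi}\,d\eta.\tag{3}$$

## 3 THEORY

### 3.1 STATE REQUIREMENTS FOR SAMPLING

Let G(h) be the supremum, over lists, of the expected number of tokens kept by the construction below.

**Theorem 1 (Trace bounds).** *Every continuous positive generator satisfies*

$$C\le\kappa\le G\le 4C^2.\tag{4}$$

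*If log h is concave or convex, then G ≤ 3C.*

In particular, one fixed construction has bounded state whenever any scheme does. Appendix A proves the factor-three bound and shows that the exponent two cannot be lowered for G.

#### 3.1.1 CLOCK-BASED CONSTRUCTION

Give the tokens independent unit-rate exponential clocks Eᵢ. For a prospective maximum M ≥ m, the *winner* of a block minimizes Eᵢ/f(M − sᵢ), with ties broken by label. The block retains m and its *envelope*

$$T=\{i:\ i\text{ wins for some }M\ge m\},\tag{5}$$

together with the labels, scores, clocks and values of these tokens. This is the coordinated sample of Cohen et al. (2009), applied to the translates of h.

For M at least both block maxima, the winner of a union is one of the two block winners. The merged envelope can therefore be computed from the two retained sets, and it does not depend on the merge tree. Decoding returns the winner at M = m. By the Gumbel-max rule, its law is w(s). Hence κ ≤ G.

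**Lemma 1 (Winning by a margin).** *If C is finite, then 𝔼|T| ≤ 2C(2C − 1) on every list.*

*Proof.* Put K = 2C and

$$\Theta_i=\sup_{b\ge0}\ \min_{j\ne i}\ E_j\,\frac{f(x_i+b)}{f(x_j+b)},\qquad T_K=\{i:E_i<\Theta_i/K\}.$$

The threshold Θᵢ ∈ (0, ∞] is independent of Eᵢ, and i ∈ T implies Eᵢ ≤ Θᵢ. Concavity gives 1 − e^{−t} ≤ K(1 − e^{−t/K}), so 𝔼|T| ≤ K 𝔼|T_K|.

Now fix the clocks and suppose k = |T_K| ≥ 1. Each i ∈ T_K has a gap bᵢ at which

$$\frac{f(x_j+b_i)}{E_j}<\frac1K\,\frac{f(x_i+b_i)}{E_i}\qquad(j\ne i).$$

Use these tokens in Equation (2), with weights μⱼ = 1/Eⱼ. This gives C ≥ k/(1 + (k − 1)/K), which rearranges to k ≤ 2C − 1. □

The proof does not use translation structure. It applies to any countable family of positive weight functions, with C defined by the analogous supremum.

#### 3.1.2 CONTINUATION LOWER BOUND

We randomize the continuation argument of Anonymous (2026). Fix data as in Equation (2). Form a block with one token at score zero and a group of nⱼ = ⌈Nμⱼ⌉ tokens at score −xⱼ for each j. For scalar values and a fixed seed, the block stores Lv, where L has r rows.

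Append a zero-valued singleton at score b_ℓ, and let I_ℓ be the decoded index. If Lv = 0, the decoder sees the same state as for v = 0 and must return zero. Whenever I_ℓ is an old token, its coordinate functional therefore belongs to the row space of L. Different groups give independent functionals, so

$$\mathbb E r\ge\sum_\ell\Pr(I_\ell\in\text{group }\ell)=\sum_\ell\frac{n_\ell f(x_\ell+b_\ell)}{f(0)+f(b_\ell)+\sum_j n_jf(x_j+b_\ell)}.$$

Letting N → ∞ proves κ ≥ C and completes Equation (4).

### 3.2 BEYOND EXPONENTIAL POLYNOMIALS

Call h *nonoscillating* if e^{θx}f(x) is eventually monotone for every real θ. This includes real-rate exponential polynomials and all log-concave or log-convex generators. A positive function g is *doubling* if g(2x) ≤ Λg(x) for some Λ and all x ≥ 0.

**Theorem 2 (Growth criterion).** *Let h be legal, and put a = liminf_{x→∞} −x⁻¹ log f(x). If κ is finite, then a is finite, and u(x) = e^{ax}f(x) satisfies*

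$$\limsup_{x\to\infty}u(x)>0,\qquad u(x)\le\Big(1+\frac xL\Big)^{26\kappa^2}\max_{[0,L]}u\quad(x\ge0,\ L>0).\tag{6}$$

*Conversely, κ is finite whenever*

$$f(x)\asymp e^{-ax}g(x)\quad\text{with }a<\infty\text{ and }g\text{ nondecreasing and doubling}.\tag{7}$$

*For nonoscillating h, Equation (7) is necessary and sufficient.*

**Proof mechanism.** A nondecreasing doubling factor satisfies g(x + b) ≍ g(x) + g(b), so its continuation matrix is within a constant factor of a rank-two matrix. Such a comparison bounds the trace even when the rank is infinite. In the other direction, growth faster than x^α produces a peak of relative width O(α^{−1/2}) after an exponential tilt. Its translates force a trace of order √α. A factor tending to zero produces arbitrarily large, nearly diagonal continuation matrices. Appendix B supplies all three arguments.

Thus the logistic generator and eᵗ log(2 − t) have finite sample-rank. The generators exp(−t²), exp(t + √(1 − t)) and (1 − t)⁻¹ do not. They violate, respectively, the finite rate, the growth bound and the positive limit superior.

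**Corollary 1 (Softmax mixtures).** *Let h(t) = ∫e^{αt}dπ(α) for a finite nonzero positive measure on [0, ∞). Its sample-rank is finite if and only if π has an atom at the smallest point of its support.*

*Proof.* That smallest point is a, and u decreases to π({a}). Apply Theorem 2. □

A mixture generator with bounded state is therefore within a constant factor of one exponential.

## 4 METHOD

**Finite-rank sampling.** The standard balanced-sampling step of Deville & Tillé (2004) provides a baseline.

**Proposition 1 (Rank baseline).** *A positive real-rate exponential polynomial of merge-rank R has a sampler that always retains at most R tokens. The supremum of κ over positive R-component mixtures is R.*

Appendix C proves both statements. The next two results show how far coupled generators can fall below this baseline.

**Power-ray sampling.** For λ > 0 and real p > 0, consider

$$h_p(t)=e^{at}(1-\lambda t)^p,\tag{8}$$

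which is legal when a ≥ pλ. Its merge-rank is p + 1 for integer p. For noninteger p, its translates have distinct branch points and are linearly independent, so its merge-rank is infinite.

At the prospective maximum m + b, the winner maximizes

$$\big(e^{-ax_i}/E_i\big)^{1/p}\,(1+\lambda x_i+\lambda b).\tag{9}$$

These are lines in b. A merge therefore computes an upper envelope of lines, whatever the exponent.

**Theorem 3 (Square-root law).** *For 0 < p ≤ 1, κ(h_p) = G(h_p) = 2. For p > 1,*

$$\max\Big\{2,\sqrt{\pi p/8}\Big\}\le\kappa(h_p)\le G(h_p)\le1+\frac{\pi p}{\sqrt{12(p-1)}}.\tag{10}$$

*Moreover, κ(h_p) > 2 whenever p > 2.*

Appendix D counts the vertices of the envelope. The ratio of the two bounds tends to √(2π/3) < 1.45. At p = 100, averaging needs 101 vectors, while the sample-rank lies between 6.2 and 10.2. Together with Equation (6), the theorem shows that the largest growth exponent available to a budget of r tokens is Θ(r²).

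**Two-token sampling.** A *variogram* is a function of the form ψ(s − s′) = ‖Φ(s) − Φ(s′)‖², where Φ maps ℝ into a Hilbert space. Examples are 1 − cos x and |x|ᵖ for 0 < p ≤ 2 (Schoenberg, 1938).

**Theorem 4 (Two-token merging).** *Suppose a positive generator has the form f(x) = e^{−ax}(γ + ψ(x + c)), with γ ≥ 0, c ∈ ℝ and ψ a variogram. Then it has a sampler that always retains at most two value vectors.*

A block holds an ordered pair (i, j) with probability proportional to e^{a(sᵢ+sⱼ)}(γ + ψ(sᵢ − sⱼ)). This law does not refer to the future maximum. Appendix E shows that two independent block pairs can be thinned to a pair with the correct law for their union. The thinning rule uses the full score list.

Theorems 2–4 imply that, among real exponents, two tokens suffice for Equation (8) exactly when 0 ≤ p ≤ 2. Table 1 collects the consequences.

**Table 1:** Value vectors needed for exact averaging and exact sampling. Parameters are legal, with λ, β > 0.

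| Generator | Merge-rank | Sample-rank |
|---|---|---|
| e^{at} | 1 | 1 |
| e^{at}(1 − λt) | 2 | 2 |
| e^{at}(1 + βt²) | 3 | 2 |
| e^{at}(1 − λt)ᵖ, noninteger 0 < p < 2 | ∞ | 2 |
| e^{at}(1 − λt)ᵖ, integer p > 2 | p + 1 | Θ(√p) |
| e^{at}(1 − λt)ᵖ, noninteger p > 2 | ∞ | Θ(√p) |
| e^{at}(1 − λt)ᵖ, p < 0 | ∞ | ∞ |

## 5 RELATED WORK

**Exact blockwise sampling.** FlashSampling fuses the Gumbel-max rule into tiled softmax computation (Ruiz et al., 2026). Anonymous (2026) introduces the generators, value-linear model and continuation argument on which we build. Coordinated samples for several weight functions are developed by Cohen et al. (2009). Cohen (2015) proves the logarithmic bound for monotone weights and observes that the union of winners can exceed the sum of maximal sampling probabilities on a fixed data set by a factor of order n. Lemma 1 obtains a length-free bound by taking the supremum of that sum over reweightings. Its conditioning step is an isolation argument, similar to the winner-gap analysis of Beier & Vöcking (2006).

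**Sensitivity and channel simulation.** The quantity C is the total sensitivity of the translates of f in the sense of Langberg & Schulman (2010). For a single use of a channel, Frenkel (2022) places the required number of classical states between the analogous sum of maxima and the linear dimension. He also simulates ellipsoidal state spaces with two states, using a Lorentzian pair distribution. Our two-token decoder follows that argument, and the added step preserves the pair law through arbitrary merges. This step is analogous to stochastic domination for determinantal measures (Lyons, 2003). We know of no earlier version of the length-free envelope bound, the growth criterion or the square-root law.

## 6 CONCLUSION

Exact averaging depends on the algebraic form of a generator. Bounded-state sampling is unaffected by constant-factor changes to the generator and, without oscillation, depends only on its growth. Gumbel-max envelopes cover the entire bounded-state class, and they reduce the cost of a degree-p ray from p + 1 vectors to the optimal order √p.

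## LIMITATIONS

The results concern one sample for a fixed query in exact arithmetic, and we report no experiments. Envelope sizes are bounded in expectation, and the lower bounds may use very long lists. Theorem 4 does not bound score-only storage. We do not know whether a different sampler achieves κ = O(C) for every generator.

## A FURTHER ENVELOPE BOUNDS

### A.1 ONE-SIGNED LOG-CURVATURE

Fix a token i, and let σᵢ = sup_b f(xᵢ + b)/∑ⱼ f(xⱼ + b). Equation (2) gives ∑ᵢσᵢ ≤ C, so it suffices to show Pr(i ∈ T) ≤ 3σᵢ.

If log f is concave or convex, each ratio f(xⱼ + b)/f(xᵢ + b) is monotone in b. Partition the other tokens into a set S₋ with nonincreasing ratios and a set S₊ with nondecreasing ratios. Let r₋(b) and r₊(b) be the corresponding sums of ratios. Token i beats all of S± at b with probability 1/(1 + r±(b)). If it wins at b, it beats S₋ at every larger gap and S₊ at every smaller gap.

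Suppose r₋(b*) = r₊(b*) = ℓ for some b*. A token in T must then beat at least one of the two sets at b*. Inclusion–exclusion gives

$$\Pr(i\in T)\le\frac2{1+\ell}-\frac1{1+2\ell}\le\frac3{1+2\ell}\le3\sigma_i.$$

Otherwise, continuity makes one sum larger throughout. If r₊ > r₋, the probability is at most 1/(1 + r₊(0)) ≤ 2σᵢ. If r₋ > r₊, it is at most lim_{b→∞} 1/(1 + r₋(b)) ≤ 2σᵢ. □

### A.2 THE EXPONENT TWO

We construct, for large even d, a legal generator with C ≤ 8d + 1 and G = Ω(d²/log d).

First take n = d² tokens with independent standard Gaussian vectors gⱼ ∈ ℝᵈ and weights ⟨gⱼ, ξ⟩², where ξ ranges over ℝᵈ. Number the tokens by increasing clock. By Chernoff bounds, with probability 1 − o(1), we have Eⱼ ≥ j/(2n) for all j > d/2 and Eⱼ ≤ 2j/n for d/2 < j ≤ n/4.

Fix d/2 < k ≤ d²/(200 log d). Let ξ be the normalized projection of g_k orthogonal to the first d/2 vectors. With probability 1 − o(1), uniformly in k, we have ⟨g_k, ξ⟩² ≥ d/4 and ⟨gⱼ, ξ⟩² ≤ 6 log d for all j ≠ k. Token k then wins strictly, because

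$$\frac{dn}{8k}>\frac{24\,n\log d}{d}.$$

The expected number of strict winners is thus Ω(d²/log d). By averaging and monotone convergence, this remains true for some fixed vectors gⱼ and some finite set of rational ξ. By Fatou's lemma, it survives small perturbations of the resulting weight matrix. Rescale so that all coordinates lie in [−1, 1].

Choose 4d rationally independent frequencies and set

$$F(x)=\frac14\sum_{k=1}^d\sum_{\sigma,\sigma'=\pm1}\cos(\omega_{k\sigma\sigma'}x),\qquad f(x)=e^{-ax}\big(\varepsilon+F(x)^2\big).$$

Kronecker's theorem makes the phase vectors for x ≥ 0 dense in the torus. Choose xⱼ with phases near σ arccos g_{j,k}, and b_ξ with phases near σ′ arccos ξ_k. Then F(xⱼ + b_ξ) approximates ⟨gⱼ, ξ⟩ arbitrarily well. Take ε small, and then a large enough for legality. Use ⌈Ne^{axⱼ}⌉ copies of token j and one token at gap zero. As N → ∞, the rescaled group minima of the clocks reproduce the preceding race. Hence G = Ω(d²/log d).

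For the trace, put νⱼ = μⱼe^{−axⱼ}. The vectors (√νⱼ F(xⱼ + b))ⱼ span a space of dimension at most 8d. If Π is its orthogonal projection, term ℓ of Equation (2) is at most ν_ℓ/∑ⱼνⱼ + Π_{ℓℓ}. Summing gives C ≤ 8d + 1. □

## B PROOF OF THE GROWTH CRITERION

### B.1 SUFFICIENCY

Suppose c₁e^{−ax}g ≤ f ≤ c₂e^{−ax}g, with doubling constant Λ. Then

$$\tfrac12\big(g(x)+g(b)\big)\le g(x+b)\le\Lambda\big(g(x)+g(b)\big).$$

With νⱼ = μⱼe^{−axⱼ}, term ℓ of Equation (2) is at most

$$\frac{2\Lambda c_2}{c_1}\left(\frac{\nu_\ell g(x_\ell)}{\sum_j\nu_jg(x_j)}+\frac{\nu_\ell}{\sum_j\nu_j}\right).$$

Thus C ≤ 4Λc₂/c₁, and Theorem 1 makes κ finite.

### B.2 POLYNOMIAL GROWTH

Suppose κ is finite. Set α = 26κ² ≥ 26, and fix L > 0 and a real θ < a. The function e^{θx}f(x)(L + x)^{−α} tends to zero, so it has a global maximizer y. We claim y < L.

Suppose instead that y ≥ L. Put Y = L + y, ζ = θ − α/Y and q(x) = e^{ζx}f(x). Maximality of y gives

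$$q(x)\le q(y)\,\big(ze^{1-z}\big)^\alpha,\qquad z=\frac{L+x}{Y}.$$

Integration and Stirling's upper bound yield

$$\int_0^\infty q\le q(y)\,Y\,\frac{e^\alpha\Gamma(\alpha+1)}{\alpha^{\alpha+1}}\le q(y)\,Y\sqrt{\frac{2\pi}\alpha}\;e^{1/(12\alpha)}.$$

Apply Equation (3) on [0, y], with x(η) = η, b(η) = y − η and μ(η) = e^{ζη}. The integrand equals q(y)/∫₀ʸq(ξ + y − η)dξ. Therefore

$$C\ge\frac{y\,q(y)}{\int_0^\infty q}\ge\frac12\sqrt{\frac{26}{2\pi}}\;e^{-1/312}\,\kappa>\kappa,$$

contradicting Theorem 1.

Since y < L, we obtain

$$e^{\theta x}f(x)\le(1+x/L)^\alpha\max_{0\le t\le L}e^{\theta t}f(t)\qquad(x\ge0).\tag{11}$$

If a = ∞, taking x = 2L and θ → ∞ contradicts positivity. Hence a is finite, and letting θ ↑ a proves the growth bound in Equation (6).

### B.3 THE REMAINING FACTOR CANNOT VANISH

Suppose u(x) → 0. Write φ = log u and φ*(x) = sup_{y≥x}φ(y). The definition of a gives limsup φ(x)/x = 0. We claim

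$$\limsup_{x\to\infty}\big[\varphi(2x)-2\varphi^*(x)\big]=\infty.\tag{12}$$

Otherwise there is a constant c such that φ*(2x) ≤ 2φ*(x) + c for all large x. Choose a large x₀ with φ*(x₀) + c ≤ −1. Iteration gives φ*(2ᵏx₀) + c ≤ −2ᵏ. Thus φ(x) ≤ −c − x/(2x₀) for x ≥ x₀, a contradiction.

Given k and ε > 0, Equation (12) lets us choose x₁ < ⋯ < x_k successively so that

$$u(x_j+x_\ell)\le e^{\varphi^*(x_\ell)}\le\varepsilon\sqrt{u(2x_j)\,u(2x_\ell)}\qquad(j<\ell).$$

Take bⱼ = xⱼ and μⱼ = e^{axⱼ}u(2xⱼ)^{−1/2} in Equation (2). Then C ≥ k/(1 + (k − 1)ε). Since k and ε are arbitrary, C and κ are infinite. This completes Equation (6).

Finally, suppose h is nonoscillating and κ is finite. If u is eventually nonincreasing, it has a positive limit, and Equation (7) holds with g = 1. If it is eventually nondecreasing, then u ≍ g for g(x) = max_{[0,x]}u. Equation (6) gives g(2L) ≤ 3^α g(L). □

## C THE RANK BASELINE

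Write h(s − M) = ⟨φ(s), χ(M)⟩, where φ(s) ∈ ℝᴿ lists the basis functions sᵖe^{a_k s}. A block keeps its maximum and random weights cᵢ ≥ 0, at most R of them nonzero, such that

$$\sum_ic_i\varphi(s_i)=\sum_i\varphi(s_i),\qquad\mathbb Ec_i=1.$$

Singletons start with weight one. A merge first joins the two weighted lists. While more than R weights are positive, choose a nonzero z on their support with ∑zᵢφ(sᵢ) = 0. Pairing with χ(m) shows that z has both signs. Move to one of the two endpoints of the segment {c + tz ≥ 0}, with probabilities that make 𝔼t = 0. This removes a token and preserves both identities. Decoding selects i with probability proportional to cᵢh(sᵢ − m). The normalizer is deterministic, so the output has law w(s).

For tightness, take the positive mixture f(x) = e^{−Rx}∑_{k=1}^R e^{kx−Nk²}, with xⱼ = bⱼ = Nj for 1 ≤ j ≤ R. Up to positive row and column factors, its continuation matrix is

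$$\sum_{k=1}^Re^{-N[(k-j)^2+(k-\ell)^2]/2}.$$

This tends to the identity as N → ∞, so C tends to R. □

## D STATE COUNTS FOR POWER RAYS

### D.1 EXPECTED ENVELOPE SIZE

Put ξᵢ = 1 + λxᵢ and y = log(λb). Define

$$W_i(y)=e^{-ax_i}(\xi_i+e^y)^p,\qquad P_i=\frac{W_i}{\sum_jW_j},\qquad z_i=\frac{e^y}{\xi_i+e^y}.$$

Almost surely, no two lines in Equation (9) meet at b = 0 and no three meet at a positive b. Thus |T| − 1 is the number of vertices of their upper envelope on b > 0.

For ξᵢ ≠ ξⱼ, parameterize a crossing by (Eᵢ, Eⱼ) = (tWᵢ(y), tWⱼ(y)). This map is injective, with Jacobian ptWᵢWⱼ|zᵢ − zⱼ|. The density of the two clocks, multiplied by the probability that every other token loses, is exp(−t∑_k W_k). Integrating over t > 0 gives

$$\mathbb E|T|=1+p\int_{\mathbb R}\Delta(y)\,dy,\qquad\Delta=\sum_{i<j}P_iP_j|z_i-z_j|.\tag{13}$$

Let ρ and V be the mean and variance of z under P. Since zᵢ′ = zᵢ(1 − zᵢ) and Pᵢ′ = pPᵢ(zᵢ − ρ),

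$$\rho'=\rho(1-\rho)+(p-1)V,\qquad\rho(-\infty)=0,\quad\rho(+\infty)=1.\tag{14}$$

**Exponents at most one.** For numbers in [0, 1], |z − z̃| ≤ z(1 − z̃) + z̃(1 − z). Hence Δ ≤ ρ(1 − ρ). Also V ≤ ρ(1 − ρ), so Equation (14) gives ρ′ ≥ pρ(1 − ρ) ≥ pΔ. Equation (13) now yields G ≤ 2.

**Exponents above one.** Let z(t) denote the quantile function of z under P. Cauchy–Schwarz gives the classical mean-difference bound

$$\Delta=\int_0^1(2t-1)\big(z(t)-\rho\big)\,dt\le\sqrt{V/3}.$$

The arithmetic–geometric mean inequality in Equation (14) gives ρ′ ≥ 2√((p − 1)Vρ(1 − ρ)). Consequently,

$$\int_{\mathbb R}\Delta\,dy\le\frac1{\sqrt{12(p-1)}}\int_0^1\frac{d\rho}{\sqrt{\rho(1-\rho)}}=\frac\pi{\sqrt{12(p-1)}}.$$

This proves the upper bounds in Theorem 3.

### D.2 ANGULAR WITNESSES

For θ ∈ (0, π/2), take x(θ) = N tan θ, b(θ) = N cot θ and μ(θ) = e^{ax(θ)}cosᵖθ. We have

$$\tan\theta+\cot\eta=\frac{\cos(\theta-\eta)}{\cos\theta\,\sin\eta}.$$

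After removing row factors, the weighted continuation kernel therefore converges to cosᵖ(θ − η) as N → ∞, uniformly on compact subintervals. The endpoints follow by a further limit.

Since cos t ≤ e^{−t²/2} for |t| ≤ π/2, Equation (3) gives

$$C\ge\frac{\pi/2}{\sqrt{2\pi/p}}=\sqrt{\pi p/8}.$$

The two angles 0 and π/2 give the identity matrix, so C ≥ 2. The generator e^{at}(1 + βt²) has the same limiting kernel with p = 2, which proves its lower bound in Table 1.

Finally, use angles 0, π/4, π/2 with additional weights 1, δ, 1, and set c = 2^{−p/2}. The trace is

$$\frac2{1+\delta c}+\frac\delta{\delta+2c}=2+\delta\Big(\frac1{2c}-2c\Big)+O(\delta^2).$$

For p > 2 we have c < 1/2, so the trace exceeds two for small δ > 0. □

## E TWO-TOKEN DECODING AND MERGING

First assume γ > 0. On finitely supported signed measures on ℝ, define the bilinear form Q by Q(δ_s, δ_t) = γ + ψ(s − t). For a block B, put ν_B = ∑_{i∈B}e^{asᵢ}δ_{sᵢ} and

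$$\pi_B(i,j)=\frac{e^{a(s_i+s_j)}Q(\delta_{s_i},\delta_{s_j})}{Q(\nu_B,\nu_B)},\qquad q_{B,t}(i)=\frac{e^{as_i}Q(\delta_{s_i},\delta_t)}{Q(\nu_B,\delta_t)}.$$

Repeated indices are allowed. The attention weights are q_{B,m+c}.

**Lemma 2 (Selection from a pair).** *For every real t, a pair with law π_B and an index with law q_{B,t} can be coupled so that the index belongs to the pair.*

*Proof.* A measure ξ of total mass zero has Q(ξ, ξ) = −2‖∫Φ dξ‖² ≤ 0. Thus Q is not positive definite on any plane.

Let ν be a positive measure scaled so that Q(ν, ν) = 1. Then −Q is positive semidefinite on the Q-orthogonal complement of ν. Write δ_s = α_sν + ξ_s with ξ_s in this complement. Here α_s = Q(δ_s, ν) > 0, and Q(δ_s, δ_s) ≥ 0 gives −Q(ξ_s, ξ_s) ≤ α_s². Cauchy–Schwarz gives Q(δ_s, δ_t) ≤ 2α_sα_t. Without the scaling, this reads

$$Q(\nu,\nu)\,Q(\delta_s,\delta_t)\le2\,Q(\nu,\delta_s)\,Q(\nu,\delta_t).$$

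By differentiation, Q(ν, ν)/Q(ν, δ_t) is therefore nondecreasing when positive mass is added to ν. For every S ⊆ B, it follows that

$$\pi_B(S\times S)\le q_{B,t}(S).\tag{15}$$

The weighted Hall theorem states that two finite probability distributions can be coupled along a bipartite graph if every set on the first side has mass at most that of its neighborhood. Join each pair to its entries. A set of pairs with neighborhood S lies in S × S, so Equation (15) verifies the condition. □

**Lemma 3 (Pair merging).** *For disjoint blocks A and B, there is a coupling of J ∼ π_{A∪B} with independent pairs J_A ∼ π_A and J_B ∼ π_B such that every entry of J occurs in J_A or J_B.*

*Proof.* Draw J, and let H be J with its entries from A replaced by blanks. Conditional on H, the hidden part is one of the following:

- empty;
- one index with law q_{A,sⱼ}, where j ∈ B is the visible entry;
- a pair with law π_A.

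In each case it extends to a pair J_A with conditional law π_A, using Lemma 2 in the second case. Hence J_A is independent of H.

Exchanging the blocks gives a coupling of J with a π_B-distributed pair that contains its entries from B. From this coupling, keep only the conditional law of that pair given H. Draw J_B from this law with fresh randomness. Then J_B has law π_B, contains the visible entries of H, and is independent of J_A. □

To merge, draw J from its conditional law given (J_A, J_B). Use independent randomness at different nodes of the merge tree. By induction, every block holds a pair with the prescribed law, and Lemma 2 decodes it.

For γ = 0, pass to the limit γ ↓ 0. Each π_B converges. Its limit is proportional to e^{a(sᵢ+sⱼ)}ψ(sᵢ − sⱼ), or to e^{a(sᵢ+sⱼ)} if the former vanishes identically. Positivity of f makes q_{B,m+c} converge to w(s). The couplings live on finite sets, so subsequential limits preserve their marginals, independence and containment. This proves Theorem 4. □
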